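# Which Convex Losses Make Gaussian Kernel Classifiers Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the loss function affects the worst-case misclassification rate of Tikhonov regularization with Gaussian kernels. The regression function has Hölder smoothness $s$, and the marginal distribution on a cube in $\mathbb R^n$, $n\ge2$, is arbitrary. Consider convex classifying losses that are smooth and curved at the origin and obey a mild growth bound. The scheme attains the minimax exponent $s/(2s+n)$ for every $s$ if and only if the link function of the loss is infinitely differentiable on the closed interval $[-1,1]$. For the standard losses we find the exact exponent, which is the minimax exponent with $s$ replaced by $\min\{s,\beta\}$. Here $\beta=2$ for the exponential-hinge and logistic losses. For the $r$-norm SVM loss, $\beta=2r/(r-1)$, unless $1/(r-1)$ is an integer, in which case $\beta=\infty$. The saturation bounds hold simultaneously for all kernel widths and regularization parameters, so no method of parameter selection avoids them.

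**Keywords:** binary classification, Gaussian kernel, convex loss, link function, saturation, lower bound

## 1. Introduction

This paper asks whether the choice of a convex loss changes the rate at which a Gaussian kernel classifier approaches the Bayes rule.

Let $X=[-1,1]^n$ with $n\ge2$. Let $\rho$ be a distribution on $X\times\{1,-1\}$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y|x)$. With $\operatorname{sgn}0=1$, the excess misclassification error of the classifier $\operatorname{sgn}f$ is
$$\operatorname{Ex}(f)=\int_{\{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho\}}|f_\rho|\,d\rho_X .$$
Write $\mathcal H_\sigma$ for the reproducing kernel Hilbert space of $K_x(x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$, and $\|\cdot\|$ for its norm. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and a loss $\phi$, we study
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|^2\Big\}.\tag{1}$$

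**Definition 1** *Following Xiang and Zhou (2009), a convex $\phi:\mathbb R\to\mathbb R_+$ with $\phi'(0)<0$ and smallest zero $1$ is called a classifying loss. Let $G(t)$ be one plus the Lipschitz constant of $\phi$ on $[-t,t]$. We call $\phi$ regular if it is $C^\infty$ near $0$, $\phi''(0)>0$, and $G(2t)\le CG(t)^C$ for some $C$ and all $t\ge1$.*

The least-square loss $\phi_{ls}(t)=(1-t)^2$, the $r$-norm SVM loss $\phi_r(t)=(1-t)_+^r$ with $r>1$, and the exponential-hinge loss $\phi_{eh}(t)=(e^{1-t}-1)_+$ are regular. We also treat the logistic loss $\phi_{\log}(t)=\log(1+e^{-t})$, which has no zero.

For $u\in[-1,1]$ put
$$\Psi(u,t)=\tfrac{1+u}2\phi(t)+\tfrac{1-u}2\phi(-t),\qquad Q(u,t)=\Psi(u,t)-\inf_{t'}\Psi(u,t').$$
The *link* $T(u)$ is a minimizer of $\Psi(u,\cdot)$. For a classifying loss we choose it odd, with values in $[-1,1]$. The target function of (1) is $T\circ f_\rho$.

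**Definition 2** *Let $\mathcal P_s(M)$ consist of all $\rho$ for which $f_\rho$ agrees $\rho_X$-almost everywhere with some $F:\mathbb R^n\to[-1,1]$ of Hölder norm $\|F\|_{C^s}\le M$. The learning exponent $\theta_\phi(s)$ is the supremum of those $\theta$ such that, for each $M$, some sample-dependent choice of $(\sigma,\lambda)$ gives $\sup_{\rho\in\mathcal P_s(M)}\mathbf E\operatorname{Ex}(f_{\mathbf z})=O(m^{-\theta})$.*

No classification method has an exponent above $s/(2s+n)$ on these classes (Yang, 1999; Audibert and Tsybakov, 2007). Our first result identifies the losses that reach this bound.

**Theorem 1** *Let $\phi$ be a regular classifying loss. If $T\in C^\infty[-1,1]$, then $\theta_\phi(s)=s/(2s+n)$ for all $s>0$. Otherwise $\sup_{s>0}\theta_\phi(s)<1/2$, so that (1) is polynomially suboptimal for all large $s$.*

The second result locates the saturation point for the standard losses.

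**Theorem 2** *For each loss below and every $s>0$,*
$$\theta_\phi(s)=\frac{\min\{s,\beta\}}{2\min\{s,\beta\}+n}.$$

| loss | link $T(u)$ | $\beta$ |
|---|---|---|
| $\phi_{ls}$ | $u$ | $\infty$ |
| $\phi_r$, with $\alpha=\frac1{r-1}$ | $\frac{(1+u)^\alpha-(1-u)^\alpha}{(1+u)^\alpha+(1-u)^\alpha}$ | $\infty$ if $\alpha\in\mathbb N$, otherwise $\frac{2r}{r-1}$ |
| $\phi_{eh}$ | $\operatorname{artanh}u$, clipped to $[-1,1]$ | $2$ |
| $\phi_{\log}$ | $2\operatorname{artanh}u$ | $2$ |

*When $\beta<\infty$, the saturation holds in a stronger form. For each $s$ there is $M$ such that, for every $\epsilon>0$ and all large $m$, some $\rho\in\mathcal P_s(M)$ satisfies*
$$\mathbf E\inf_{\sigma>0,\ \lambda>0}\operatorname{Ex}(f_{\mathbf z})\ge m^{-\frac{\beta}{2\beta+n}-\epsilon}.\tag{2}$$

For example, the exponent of Gaussian kernel logistic regression never exceeds $2/(n+4)$, while that of least squares tends to $1/2$ as $s\to\infty$. The cause lies far from the decision boundary, since every link in the table is analytic near $0$.

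**Remark 1** *Xiang and Zhou (2009) proved upper bounds for (1) in terms of the smoothness of $T\circ f_\rho$. By comparing these bounds on examples, they suggested that $\phi_r$ with $r>2$ can be worse than $\phi_{ls}$, and that $\phi_{eh}$ can be better. They also asked about the logistic loss. Theorem 2 proves the first suggestion in the worst-case sense, and Theorem 5 below proves the second. Together the two theorems show that neither of $\phi_{eh}$ and $\phi_{ls}$ dominates the other.*

*The minimax exponent was already known for $\phi_{ls}$ and $\phi_2$ (Eberts and Steinwart, 2013; Lin et al., 2017; Hamm and Steinwart, 2021). Upper bounds for the logistic loss appear in Xiang (2011) and, on manifolds, in Lei et al. (2026). For fixed linear classes, Long and Servedio (2010) and Ben-David et al. (2012) showed that a few suitably weighted points can mislead a convex loss. We borrow the idea of such weighted configurations. Reid and Williamson (2010) gave a parametric example of two incomparable losses. The saturation of kernel ridge regression (Li et al., 2023) is a different effect, caused by the penalty for a fixed kernel.*

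The usual comparison between surrogate and misclassification errors (Bartlett et al., 2006) gives neither half of Theorem 2 when $\beta<\infty$. A large surrogate error does not force a wrong sign, so the lower bound must exhibit misclassified points for every $(\sigma,\lambda)$. In the upper bound, comparison would turn an approximation error $h^\beta$ into $h^{\beta/2}$, and we need $h^\beta$.

## 2. Two Local Properties of Gaussians and Key Bounds

From now on $\phi$ is a regular classifying loss, with $t_0=1$, or the logistic loss, with $t_0=\log m$. Let $\bar f$ be $f$ clipped to $[-t_0,t_0]$, so that $\phi(y\bar f)\le\phi(yf)+1/m$. We fix a small $\varepsilon>0$, put $\Lambda=m^\varepsilon$, and take $m$ large. Positive constants $c,C$ never depend on $m,\mathbf z,\sigma$ or $\lambda$.

### 2.1 The Link and the Representer Coefficients

We have $\Psi(u,t)=\Psi(0,t)-\frac u2\Phi(t)$, where $\Phi(t)=\phi(-t)-\phi(t)$. Hence
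$$Q(u,T(v))+Q(v,T(u))=\tfrac12(u-v)\big(\Phi(T(u))-\Phi(T(v))\big).\tag{3}$$
For a classifying loss, $|\phi'(0)|\le\Phi'\le C$ almost everywhere on $(-1,1)$. So $T$ is nondecreasing. Also $T(u)\to T(1)=1$ as $u\to1$.

Since $\phi''(0)>0$, there is $u_0>0$ such that $T$ is smooth near $[-u_0,u_0]$ and
$$Q(u,t)\ge c\min\{|t-T(u)|,|t-T(u)|^2\}\qquad(|u|\le u_0).\tag{4}$$
For these $u$ we also have $Q(u,t)\le C|t-T(u)|^2$ when $t$ is close to $T(u)$. For all $u$, $Q(u,t)\ge Q(u,0)\ge cu^2$ whenever $ut\le0$.

Let $\hat p_x^\pm$ be the fraction of the sample equal to $(x,\pm1)$, and let $\ell_x(t)=\hat p_x^+\phi(t)+\hat p_x^-\phi(-t)$. The optimality condition for (1) is
$$2\lambda f_{\mathbf z}=\sum_x\nu_xK_x,\qquad-\nu_x\in\partial\ell_x(f_{\mathbf z}(x)).\tag{5}$$
We shall use
$$\lambda\|f_{\mathbf z}\|^2\le\phi(0),\qquad\sum_x|\nu_x|\le\phi(-1).\tag{6}$$
The first bound follows by comparison with $f=0$. For the second, convexity gives $|\nu_x|+\nu_xf_{\mathbf z}(x)\le\ell_x(-\operatorname{sgn}\nu_x)$. Sum over $x$ and use $\sum\nu_xf_{\mathbf z}(x)=2\lambda\|f_{\mathbf z}\|^2\ge0$.

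Monotonicity of subgradients gives
$$f_{\mathbf z}(x)\ge0\ \Longrightarrow\ \nu_x\le|\phi'(0)|(\hat p_x^+-\hat p_x^-),\tag{7}$$
and the reverse inequality when $f_{\mathbf z}(x)\le0$.

### 2.2 Positivity with a Slowly Varying Weight

The first property is that a Gaussian kernel stays almost positive definite after multiplication by a weight. Exponential weights are a classical localization device (Combes and Thomas, 1973). The version needed here is proved in Appendix A.

**Lemma 1** *Let $\omega:\mathbb R^n\to(0,1]$ satisfy $|\partial^\gamma\omega|\le C_\gamma\sigma^{-|\gamma|/4}\omega$ for all $\gamma$. For every integer $L\ge1$, all small $\sigma$ and every signed measure $\mu$ of total variation at most one,*
$$\iint\omega(x)K_x(x')\,d\mu(x)\,d\mu(x')\ge-C_L\sigma^{3L/4}.$$

### 2.3 Polynomial Behavior on Short Segments

The second property is that, on a short segment, (1) acts like polynomial fitting with a sharply determined degree. This is related to the flat limit of Driscoll and Fornberg (2002), and is made precise in Lemma 5.

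We identify $\mathcal H_\sigma$ with the Gaussian space on $\mathbb R^n$. Its norm is translation invariant and does not increase under restriction to a line. In one variable,
$$\|x^le^{-x^2/(2\sigma^2)}\|=\sigma^l\sqrt{l!},\qquad\sup|f^{(l)}|\le l^{l/2}\sigma^{-l}\|f\|,\tag{8}$$
and norms multiply under tensor products (Steinwart et al., 2006). The derivative bound follows by differentiating the reproducing identity and using $(2l-1)!!\le l^l$.

A singularity of the link enters through the next definition. Square brackets denote divided differences, and $I=[-\Lambda^{-2},\Lambda^{-2}]$.

**Definition 3** *Let $J\in\mathbb N$, $h,\delta\in(0,1)$ and $\Gamma>1$. Let $U:\mathbb R\to[-1,1]$ satisfy $U\ge c$ on $I$, and put $H=T\circ U$. We call $U$ an obstruction if, for every $d\in[h\Lambda^{-7},\Lambda^{-2}]$, there are distinct $a_0,\dots,a_J\in[-d/2,d/2]$ and $E\in[\delta\Gamma^4,1]$ such that:*

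*(a) $|H(a_i)|\le t_0$ and $d^i|H[a_0,\dots,a_i]|\le\Gamma$ for all $i$;*

*(b) $\max_iQ(U(a_i),g(a_i))\ge E$ for every smooth $g$ with $|g^{(J)}|\le d^{-J}\log^2m$ on $[-d/2,d/2]$;*

*(c) $Q(U(a_i),t_0)\le\Gamma E$ for all $i$.*

### 2.4 Key Bounds

**Theorem 3** *Let $s_*>0$, $h=m^{-1/(2s_*+n)}$ and $\delta=h^{s_*}$. Let $g_0$ and $\chi$ be smooth on $\mathbb R^n$, with $0\le\chi\le1$, $|\partial^\gamma\chi|\le C_\gamma$ and $|\partial^\gamma g_0|\le C_\gamma t_0h^{-|\gamma|}$. Assume that, $\rho_X$-almost everywhere:*

*(i) $Q(f_\rho,g_0)\le Ct_0\delta$;*

*(ii) $|f_\rho|\le u_0$ and $|g_0-T(f_\rho)|\le C\delta$ where $\chi<1$;*

*(iii) $|f_\rho|\ge c$ where $\chi>0$.*

*Then $\sigma=h/\Lambda$ and $\lambda=m^{-4}$ give $\mathbf E\operatorname{Ex}(f_{\mathbf z})\le C\delta\Lambda^{n+1}$.*

**Theorem 4** *Fix $J$ and $s$. There are constants $k_0=k_0(\phi,J,n)\ge n$ and $k_1=k_1(\phi,J,n,s)\ge k_0$ with the following property. Suppose that*
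$$\Gamma\ge\Lambda^{k_1},\qquad m^{-1/n}\le h\le\Lambda^{-7},\qquad\Gamma^{102}m^{-1/2}\le\delta\le h^2\Gamma^{-4},\tag{9}$$
*and that $U$ is an obstruction of one of two types:*

*(A) $U(x)=\cos2x$, and $\phi$ is $\phi_r$ or $\phi_{\log}$;*

*(B) $1-U\ge\Gamma^{-1/k_0}$ on $I$, and $\phi$ is a regular classifying loss.*

*Then, for large $m$, some finitely supported $\rho$ satisfies*
$$\mathbf E\inf_{\sigma,\lambda>0}\operatorname{Ex}(f_{\mathbf z})\ge c\min\big\{\delta\Gamma^{-101},\ \Lambda^{-n}(mh^n)^{-1/2}\big\}.\tag{10}$$
*If $U\in C^s$, then $\rho\in\mathcal P_s(M)$, with $M$ depending only on $n$, $s$ and a bound for $\|U\|_{C^s}$.*

## 3. Error Analysis

### 3.1 Proof of Theorem 3

After multiplication by a fixed cutoff, we may assume that $g_0$ has compact support. Let $\mu_g$ have density
$$(2\pi\sigma^2)^{-n/2}\sum_{j<L}\frac{(-\sigma^2\nabla^2/2)^jg_0}{j!},$$
and put $g=\int K_x\,d\mu_g(x)$. The Fourier transforms satisfy $|\hat g-\hat g_0|(\xi)\le|\sigma\xi|^{2L}|\hat g_0(\xi)|$. For a large fixed $L$, this gives
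$$\sup|g-g_0|\le Ct_0\Lambda^{-2L}h^{-n-1}\le1/m.$$
We may assume $\delta\Lambda^{n+1}\le1$. Then $\mu_g$ has total variation at most $Ct_0\sigma^{-n}\le m$.

Use the weight $\omega=\delta^\chi$, and put $e=f_{\mathbf z}-g$. By (5) and (6), $e=\int K_x\,d\mu$, where $\mu=\nu/(2\lambda)-\mu_g$ has total variation $O(m^4)$. Also $\sup|e|=O(m^2)$. Lemma 1, with $L$ large, yields
$$\sum_x\nu_x\omega(x)e(x)=2\lambda\int\omega e\,d\mu+2\lambda\int\omega e\,d\mu_g\ge-C/m.$$
By convexity, $\ell_x(f_{\mathbf z}(x))-\ell_x(g(x))\le-\nu_xe(x)$. Therefore the random variable
$$\xi_f(x,y)=\omega(x)\big[\phi(y\bar f(x))-\phi(yg_0(x))\big]$$
has sample mean at most $C/m$ when $f=f_{\mathbf z}$.

Set $D(f)=\int\omega\,Q(f_\rho,\bar f)\,d\rho_X$. Where $\chi=1$, we have $\omega=\delta$ and use (i). Elsewhere we use (ii) and (4). This gives
$$|\xi_f|\le Ct_0,\qquad\mathbf E\xi_f\ge D(f)-Ct_0\delta^2,\qquad\mathbf E\xi_f^2\le Ct_0^2(D(f)+\delta^2).$$
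For $\sigma\le1$ and $\tau<1/2$, the unit ball of $\mathcal H_\sigma$ has a $\tau$-net in $C(X)$ whose cardinality has logarithm at most $C\sigma^{-n}\log^{n+1}(1/\tau)$ (van der Vaart and van Zanten, 2009, Lemma 4.5). Apply Bernstein's inequality on a $1/m$-net of the ball in (6). With probability at least $1-1/m$,
$$D(f_{\mathbf z})\le Ct_0\delta^2+Ct_0^2\,\frac{\sigma^{-n}\log^{n+1}m}{m}\le\delta^2\Lambda^{n+1}.$$

At a misclassified point, $Q(f_\rho,\bar f_{\mathbf z})\ge cf_\rho^2$. Use the Cauchy–Schwarz inequality on $\{\chi=0\}$, where $\omega=1$. Use (iii) and $\omega\ge\delta$ on $\{\chi>0\}$. We obtain
$$\operatorname{Ex}(f_{\mathbf z})\le C\sqrt{D(f_{\mathbf z})}+CD(f_{\mathbf z})/\delta\le C\delta\Lambda^{n+1}.\qquad\blacksquare$$

### 3.2 The Distribution for Theorem 4

Let $e_1,e_2$ be the first two coordinate vectors. In the rest of the paper, $x_1,\dots,x_n$ are the coordinates of $x$. Put $\zeta=\delta\Gamma^{-101}$, $\eta=(1-U)/2$ and $(c_1,c_2,c_3)=(-\frac34,-\frac12,-\frac14)$. The marginal has five parts.

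1. The *pair* consists of $c_1e_2+\zeta e_1$ and $c_1e_2-\zeta e_1$, with masses $\frac2{10}$ and $\frac1{10}$. Here $f_\rho=F_1(x_1)=\frac12\sin2x_1$.

2. The *fine grid* is a cubic grid with corner $c_2e_2$, spacing $h$ and $n_h=\lfloor\Lambda^{-2}/h\rfloor^n$ points. They share mass $\frac1{10}$ equally. Here $f_\rho=F_2=\sqrt{n_h/m}$.

3. The *coarse grid* is $c_3e_2+(\Lambda^2P)^{-1}\{0,\dots,P\}^n$, where $P=\lceil\Lambda^{4n+4}\rceil$. Its points share mass $\frac1{10}$ equally. Here $f_\rho=F_3(x_1)=\frac12(\Lambda^2P)^{-s}\cos(\pi\Lambda^2Px_1)$.

4. The *combs*, described below, have $f_\rho=U(x_1)$.

5. The *anchor* $e_2$ carries the remaining mass and has $f_\rho=U(0)$.

Fix a geometrically growing set of odd integers $N\ge k_0$ that meets $[1.3k,1.5k]$ for every $k\ge k_0$. There is one comb for each such $N$ and each $b\in\{\Lambda^{-2},\Lambda^{-3},\dots\}$ with
$$d:=b/N\ge h\Lambda^{-7}.$$
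This makes $O(\log m)$ combs. Each lies on its own line $\{xe_1+ve_2\}$, and the levels $v\in[\frac12,\frac34]$ are at least $(\log m)^{-2}$ apart.

Put $z_j=b\cos(j\pi/N)$ for $0\le j\le N$, so that $|z_j|\ge2d|j-N/2|\ge d$. With $a_i$ and $E$ from Definition 3, the atoms of the comb are as follows.

| position on the line | mass |
|---|---|
| $z_j$, $j$ odd | $\delta$ |
| $z_j$, $j$ even | $\delta\Gamma^2/\eta(z_j)$ |
| $a_0,\dots,a_J$ | $\delta\Gamma^3/E$ |

The even nodes have total mass $O(\delta\Gamma^2/d^2)$ in type (A), and $O(N\delta\Gamma^3)$ in type (B). By (9), with $k_0$ large, each comb has mass $O(1/\Lambda)$. So the anchor has mass at least $1/3$.

Choose fixed smooth cutoffs $\chi_1,\dots,\chi_4$ with values in $[0,1]$ and disjoint supports, equal to one near $c_1$, $c_2$, $c_3$ and $[\frac12,1]$ respectively. On the support of $\rho_X$,
$$f_\rho(x)=\sum_{i=1}^3\chi_i(x_2)F_i(x_1)+\chi_4(x_2)U(x_1).\tag{11}$$
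This proves the smoothness assertion of Theorem 4.

Write $w_x$ for the mass of an atom, and $p_x^\pm=w_x(1\pm f_\rho(x))/2$. Every $w_x$ is at least $\Lambda/m$. By Bernstein's inequality, with probability $1-o(1)$,
$$|\hat p_x^\pm-p_x^\pm|\le\sqrt{p_x^\pm/m}\,\log m+(\log m)^2/m\qquad\text{for all atoms }x.\tag{12}$$
We assume (12) in Lemmas 2–6. For any fixed $C$, it implies
$$|\ell_x(t)-w_x\Psi(f_\rho(x),t)|\le\delta\qquad(|t|\le Ct_0).\tag{13}$$

### 3.3 Three Elementary Parameter Ranges

Put
$$S=\log(m(1+\sigma)),\qquad\kappa=\max\{1,\ S^{-1}\log(1/\lambda)\}.$$
Thus $\lambda\ge e^{-\kappa S}$, with equality if $\kappa>1$. We first show that the scheme overfits unless
$$\sigma\ge h/\Lambda\quad\text{and}\quad\kappa\le\Lambda^4\min\{1/h,\ \sigma^2/h^2\}.\tag{14}$$

**Lemma 2** *If (14) fails, then $f_{\mathbf z}(a)<0$ at every fine grid point $a$ with $\hat p_a^+<\hat p_a^-$.*

**Proof** Suppose $f_{\mathbf z}(a)\ge0$. Then $\nu_a\le-|\phi'(0)|/m$ by (7). If $\sigma<h/\Lambda$, then (5) and (6) give $2\lambda f_{\mathbf z}(a)\le\nu_a+Ce^{-\Lambda^2/2}<0$, a contradiction.

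Otherwise the second inequality in (14) fails, and $\kappa>\Lambda^2$. Put
$$R=\min\{2\sqrt n,\ \Lambda^3\sigma^2/h\}\ge2h,\qquad k=\lceil(R/h)\log^2m\rceil=o(\kappa).$$
Let $p$ be the Chebyshev polynomial of degree $k$ for the interval $[h^2,R^2]$, normalized by $p(0)=1$. On that interval, $|p|\le2e^{-2kh/R}\le m^{-2}$. If $R<2\sqrt n$ and $t\ge R^2$, then
$$|p(t)|\le m^{-2}(6t/R^2)^k\le m^{-2}e^{t/(2\sigma^2)}.$$
So $g(x)=p(|x-a|^2)K_a(x)$ equals one at $a$, and $|g|\le m^{-2}$ at every other atom. The zeros of $p$ are at least $h^2$, so expansion in monomials and (8) give $\|g\|\le e^{CkS}$. Testing (5) against $g$ yields
$$|\nu_a|\le Cm^{-2}+C\sqrt\lambda\,\|g\|\le Cm^{-2},$$
again a contradiction. ∎

**Lemma 3** *If $h/\Lambda\le\sigma\le1/\Lambda$ and $\lambda>\delta\Gamma^{-200}$, then a point of the pair is misclassified.*

**Proof** By (9), $\lambda\sigma^2\ge\Lambda\zeta^2$, $\lambda\ge1/m$ and $\zeta\ge\Lambda m^{-1/2}$. Label the two points by $\pm$, and put $q=e^{-2\zeta^2/\sigma^2}=1-o(1)$. All other atoms are at distance at least $1/5$, so
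$$2\lambda f_\pm=\nu_\pm+q\nu_\mp+O(m^{-3}).$$
Suppose $f_+\ge0>f_-$. By (7) and (12), $\nu_+-\nu_-\le C\zeta$. Subtracting the two equations gives $f_+-f_-\le C\zeta^3/(\lambda\sigma^2)+O(m^{-2})=o(\zeta)$. Smoothness of $\phi$ near $0$ now gives $\nu_\pm=\pm w_\pm|\phi'(0)|\zeta(1+o(1))$. Since $w_+=2w_-$, we get $f_->0$, a contradiction. ∎

**Lemma 4** *If $\sigma\ge\Lambda^{-2}$ and $\kappa\le\Lambda$, then a point of the coarse grid is misclassified.*

**Proof** Suppose not. On each grid line parallel to $e_1$, the function $f_{\mathbf z}$ has at least $P$ zeros, counted with multiplicity. By (8), the remainder of interpolation at $P$ nodes in $[-1,1]$ is at most $(2e/(\sigma\sqrt P))^P\|f_{\mathbf z}\|$. This bounds $|f_{\mathbf z}|$ on those lines within $X$.

Now interpolate in each of the other variables at $P$ grid values. The Lebesgue constant on $[-1,1]$ is at most $(C\Lambda^2)^P$ each time. Hence
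$$\sup_X|f_{\mathbf z}|\le\big(C/(\sigma\Lambda^4)\big)^P\|f_{\mathbf z}\|\le e^{-2\Lambda S}\|f_{\mathbf z}\|\le m^{-1}\min\{\lambda,1\}\|f_{\mathbf z}\|.$$
Since $2\lambda\|f_{\mathbf z}\|^2\le\phi(-1)\sup_X|f_{\mathbf z}|$, both $\|f_{\mathbf z}\|$ and $\lambda\|f_{\mathbf z}\|$ are $O(1/m)$.

Consequently $\nu_x=w_x(|\phi'(0)|f_\rho(x)+o(1))$, uniformly in $x$. We have $f_\rho\ge-o(1)$ at every atom, and $f_\rho\ge c$ at the anchor. So (5) gives $2\lambda f_{\mathbf z}(e_2)\ge c$, contradicting $\lambda\|f_{\mathbf z}\|=O(1/m)$. ∎

### 3.4 Overshoot on a Comb

For a given comb, write $f(x)=f_{\mathbf z}(xe_1+ve_2)$, and index atoms by their first coordinate. The next lemma covers all remaining parameters. It is proved in Appendix B.

**Lemma 5** *Assume (14) and one of the following:*

*(I) $\sigma^2\kappa\le\Lambda^{-2}$ and $\lambda\le\delta\Gamma^{-200}$;*

*(II) $\sigma^2\kappa>\Lambda^{-2}$ and $\kappa>\Lambda$.*

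*Then some comb has two properties. First, there is a polynomial $p$ of degree at most $0.85N$ with*
$$|(f-p)^{(l)}|\le d^{-l}\quad\text{on }[-b,b],\qquad0\le l\le J.\tag{15}$$
*Second, there are $\vartheta_x\in[\frac12,1]$ such that every polynomial $g$ of degree at most $0.55N$ satisfies*
$$\Big|\sum_{x\in\mathrm{comb}}\vartheta_x\nu_xg(x)\Big|\le\delta\max_{[-b,b]}|g|.\tag{16}$$

The two degrees explain the construction. Degree $0.55N$ is enough to fit the even nodes and the singularity, and doing so forces a large oscillation. Degree $0.85N$ is too small to keep that oscillation nonnegative at all odd nodes.

**Lemma 6** *If (15) and (16) hold, then $f<0$ at some atom of the comb.*

**Proof** Suppose $f\ge0$ at every atom. Abbreviate $\nu_j=\nu_{z_j}$, $w_j=w_{z_j}$, $\eta_j=\eta(z_j)$ and $\theta_j=j\pi/N$. Let $B_0=4+2/(r-1)$ for $\phi_r$, and $B_0=4$ otherwise. The constants in this proof do not depend on $k_0$, once it is large.

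*Localizing polynomials.* Fix an integer $q\ge B_0+J+1$, and let $l=\lfloor N/(40q)\rfloor$. Consider the Jackson kernel
$$\mathcal J(\theta)=\Big(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\Big)^{2q}.$$
With $x=b\cos\theta$, let $W_j(x)$ be the multiple of
$$\big[\mathcal J(\theta-\theta_j)+\mathcal J(\theta+\theta_j)\big]\prod_{i=0}^J(x-a_i)^2$$
that equals one at $z_j$. It is a polynomial of degree at most $N/20$. Because $|z_j-a_i|\ge d/2$,
$$0\le W_j(b\cos\theta)\le C(1+N|\theta-\theta_j|)^{-B_0}\qquad(0\le\theta\le\pi).$$

For a polynomial $g$ of degree less than $N$, the sum $\sum_i(-1)^ig(z_i)$, with its two end terms halved, is zero. Apply this to $pW_j$. By (15) and $f(z_i)\ge0$,
$$f(z_j)\le C+C\sum_{i\text{ even}}(1+|i-j|)^{-B_0}f(z_i)\qquad(j\text{ odd}).\tag{17}$$

*Step 1: $|\nu_j|\le\delta\Gamma$ for odd $j$.* This is immediate for the logistic loss, which is Lipschitz. Consider the other losses.

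By (7), $\nu_i\le Cw_i\le C\delta\Gamma^2/\eta_i$ for every $i$. If $j$ is even and $f(z_j)>1$, then
$$-\nu_j\ge cw_j\eta_jG(f(z_j))=c\delta\Gamma^2G(f(z_j)).$$
Taking $g=W_j$ in (16) therefore gives
$$G(f(z_j))\le C\sum_i\eta_i^{-1}(1+|i-j|)^{-B_0}\qquad(j\text{ even}).\tag{18}$$
This inequality is trivial when $f(z_j)\le1$.

In type (B), the right side of (18) is at most $C\Gamma^{1/k_0}$. By (17) and the growth condition in Definition 1, $G(f(z_j)+1)\le C\Gamma^{C/k_0}$ for odd $j$. Since $|\nu_j|\le2\delta G(f(z_j)+1)$, the claim follows for large $k_0$.

In type (A) with $\phi=\phi_r$, we have $\eta_j=\sin^2z_j$, so $\eta_j/\eta_i\le C(1+|i-j|)^2$. Thus (18) gives $f(z_j)\le C\eta_j^{-1/(r-1)}$ for even $j$, and (17) extends this to odd $j$. By (9), $\delta\eta_j\ge\Lambda/m$, so $\hat p^-_{z_j}\le2\delta\eta_j$ for odd $j$. Hence
$$-\nu_j\le C\delta\eta_j(1+f(z_j))^{r-1}\le C\delta.$$
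Together with (7), this proves the claim.

*Step 2: $f$ varies slowly.* Let $D_N(\theta)=\sin(N\theta/2)/(N\sin(\theta/2))$. For even $j$, the function $D_N(\theta-\theta_j)+D_N(\theta+\theta_j)$ is a polynomial in $x$ of degree at most $(N-1)/2$. It is bounded by $2$, is at least $1$ at $z_j$, and vanishes at the other even nodes. Use its product with $W_j$ in (16). By Step 1,
$$|\nu_j|\le C\delta\Gamma\qquad\text{for all }j.\tag{19}$$
If $f(z_j)>t_0$ at an even node, then $-\nu_j\ge c\hat p_{z_j}^--1/m\ge c\delta\Gamma^2$, contradicting (19). So $f\le t_0$ at the even nodes, and (17) gives $0\le f(z_j)\le Ct_0$ for all $j$.

A polynomial of degree $k<N$ is bounded on $[-b,b]$ by $\sec(\pi k/(2N))$ times its largest absolute value at the $z_j$ (Ehlich and Zeller, 1964). Apply this to $p$. Bernstein's derivative inequality and (15) then give
$$|f^{(l)}|\le Ct_0d^{-l}\quad\text{on }[-d/2,d/2],\qquad0\le l\le J.\tag{20}$$

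*Step 3: the singularity contradicts (20).* Put $V(b\cos\theta)=\mathcal J(\theta-\pi/2)+\mathcal J(\theta+\pi/2)$. Then $|V(x)|\le C(1+|x|/d)^{-J-2}$ on $[-b,b]$. On $[-d/2,d/2]$ we have $V\ge1/2$ and $|V^{(l)}|\le Cd^{-l}$ for $l\le J$.

Let $R$ be the polynomial of degree at most $J$ that interpolates $(H-f)/V$ at the $a_i$. Property (a), (20), the Leibniz rule for divided differences and Newton's formula give $|R(x)|\le C\Gamma(1+|x|/d)^J$. Take $g=RV$ in (16) and use (19). We find
$$\sum_i\vartheta_{a_i}\nu_{a_i}\big(H(a_i)-f(a_i)\big)\le C\delta\Gamma^2.$$
On the other hand, convexity and (13) give
$$\nu_{a_i}\big(H(a_i)-f(a_i)\big)\ge\ell_{a_i}(f(a_i))-\ell_{a_i}(H(a_i))\ge\frac{\delta\Gamma^3}EQ(U(a_i),f(a_i))-2\delta.$$
By (20) and property (b), the sum is at least $\frac12\delta\Gamma^3-C\delta$. This is a contradiction. ∎

### 3.5 Proof of Theorem 4

Let $Z$ be the fraction of fine grid points with $\hat p_a^+<\hat p_a^-$. At each fine grid point, the sum of the observed labels has variance tending to infinity, and its mean is at most a constant times its standard deviation. By the central limit theorem, $\mathbf EZ\ge c$.

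Fix a sample satisfying (12), and any $\sigma,\lambda>0$. If (14) fails, Lemma 2 gives $\operatorname{Ex}(f_{\mathbf z})\ge ZF_2/10$.

Suppose (14) holds. If $\sigma^2\kappa\le\Lambda^{-2}$, then Lemma 3 or case (I) of Lemma 5 applies. If $\sigma^2\kappa>\Lambda^{-2}$, then Lemma 4 or case (II) applies. With Lemma 6, we conclude that an atom of the pair, the coarse grid or a comb is misclassified. For large $k_1$, each of these atoms has $w_x|f_\rho(x)|\ge c\zeta$.

Thus $\inf_{\sigma,\lambda}\operatorname{Ex}(f_{\mathbf z})\ge cZ\min\{\zeta,F_2\}$ on an event of probability $1-o(1)$. Taking expectations proves (10). ∎

## 4. Deriving Learning Rates

### 4.1 Attaining the Exponents in Theorems 1 and 2

Set $\beta=\infty$ whenever $T\in C^\infty[-1,1]$. This includes $\phi_{ls}$, and $\phi_r$ with $\alpha\in\mathbb N$. Put $s_*=\min\{s,\beta\}$, take $h$ and $\delta$ as in Theorem 3, and let $\tau=h^{\min\{s,2\}}$.

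Let $F$ be the extension of $f_\rho$ in Definition 2. Mollify it at scale $h$ with a kernel having enough vanishing moments, and divide by $1+Ch^s$. The result $F_h$ satisfies
$$|F_h|\le1,\qquad|F_h-F|\le Ch^s,\qquad|\partial^\gamma F_h|\le C\tau h^{-|\gamma|}\quad(|\gamma|\ge2).$$
A nonnegative function $g$ on $\mathbb R^n$ obeys Glaeser's inequality $|\nabla g|^2\le2g\sup\|\operatorname{Hess}g\|$. Applying it to $1\pm F_h$ gives
$$|\partial^\gamma F_h|\le Ch^{-|\gamma|}\Big(\tau+\sqrt{\tau(1-|F_h|)}\Big)\qquad(|\gamma|\ge1).\tag{21}$$

Next we choose a smooth odd $T_\tau$, equal to $T$ on a fixed neighborhood of $[-u_0,u_0]$, such that $|T_\tau|\le Ct_0$ and
$$Q(u,T_\tau(u))\le C\delta,\qquad|T_\tau^{(j)}(u)|\le C_j\Big(\tau+\sqrt{\tau(1-|u|)}\Big)^{-j}\quad(j\ge1).\tag{22}$$
If $\beta=\infty$, take $T_\tau=T$. Otherwise use a smooth cutoff to pass from $T$ to a constant:

- For $\phi_r$ and $\phi_{\log}$, pass to $T(1-\tau)$ across $[1-2\tau,1-\tau]$.
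- For $\phi_{eh}$, pass to $1$ across $[\tanh1-\sqrt\tau,\tanh1]$.

The derivative bounds follow from the formulas for $T$. By convexity and (3), $Q(u,T_\tau(u))$ is $O(\tau^{1+\alpha})$ for $\phi_r$ and $O(\tau)$ for $\phi_{eh}$. For $\phi_{\log}$, the bound of Kullback–Leibler divergence by $\chi^2$ divergence gives $Q(u,T(v))\le(u-v)^2/(1-v^2)$, hence again $O(\tau)$. In each case the bound is $C\tau^{\beta/2}\le C\delta$, since $\beta\ge2$.

Put $g_0=T_\tau\circ F_h$. The chain rule, (21) and (22) give the derivative bounds required by Theorem 3. Condition (i) holds because $Q(F,g_0)\le Q(F_h,g_0)+Ct_0h^s+1/m$. Let $\chi$ be the indicator of $\{|F|\ge u_0/2\}$, mollified with a nonnegative kernel at a small scale depending on $s$ and $M$. Then (ii) and (iii) hold as well.

Since $\varepsilon$ is arbitrary, Theorem 3 gives $\theta_\phi(s)\ge s_*/(2s_*+n)$.

### 4.2 Proof of Theorem 2

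In view of Section 4.1 and the minimax bound, it remains to prove (2). Choose $U$ as follows.

| loss | $U(x)$ | $\varpi$ | $\psi(y)$ |
|---|---|---|---|
| $\phi_r$, $\alpha\notin\mathbb N$ | $\cos2x$ | $2\alpha$ | $-2\lvert y\rvert^{2\alpha}$ |
| $\phi_{\log}$ | $\cos2x$ | $0$ | $-2\log\lvert y\rvert$ |
| $\phi_{eh}$ | $\tanh(1+x)$ | $1$ | $\min\{y,0\}$ |

For fixed $y\ne0$ and $\varrho\downarrow0$, the function $H=T\circ U$ satisfies
$$H(\varrho y)=H_\varrho+\varrho^{\varpi}(\psi(y)+o(1)),$$
where $H_\varrho$ does not depend on $y$. Fix a large $J>\varpi$. Since $\psi$ is not a polynomial, there are nonzero $y_0,\dots,y_J\in[-\frac12,\frac12]$ with $\psi[y_0,\dots,y_J]\ne0$.

Let $h=m^{-1/(2\beta+n)}$ and $\Gamma=\Lambda^{k_1}$. Given $d$, define $\varrho<d$ by $\varrho^\varpi(d/\varrho)^J=\Lambda$, and put $a_i=\varrho y_i$. For small $\varepsilon$ we have $d\ge1/m$, so
$$\varrho\ge\varrho_0:=h\Lambda^{-7}m^{-(\varpi+1)/(J-\varpi)}.$$
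Take $\delta=\varrho_0^\beta\Gamma^{-5}$. Then (9) holds if $J$ is large and, given $J$, $\varepsilon$ is small. We now check Definition 3.

For $1\le i\le J$,
$$d^iH[a_0,\dots,a_i]=\varrho^\varpi(d/\varrho)^i\big(\psi[y_0,\dots,y_i]+o(1)\big)=O(\Lambda).$$
Also $|H(a_i)|\le t_0$; for the logistic loss this uses $\varrho^2\ge m^{-1/2}$. So (a) holds.

For $i=J$, the displayed quantity has absolute value at least $c\Lambda$. A function $g$ as in (b) has $d^J|g[a_0,\dots,a_J]|\le\log^2m$. It must therefore satisfy $|g(a_i)-H(a_i)|\ge c\varrho^\varpi$ for some $i$.

Within distance $c\varrho^\varpi$ of $H(a_i)$, the function $\Psi(U(a_i),\cdot)$ is strongly convex with modulus at least $c\varrho^{\beta-2\varpi}$. Indeed, the modulus is at least of order $\varrho^{2\alpha(r-2)}$, $\varrho^2$ and $1$ in the three cases. This proves (b) with $E=c\varrho^\beta$.

Property (c) follows from (3), with $v=1$ for $\phi_r$ and $v=\tanh1$ for $\phi_{eh}$. For $\phi_{\log}$, it follows from $\Psi(U(a_i),t_0)\le C\varrho^2\log m$.

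The first two obstructions have type (A), and the third has type (B). Since $(mh^n)^{-1/2}=h^\beta$, the bound (10) implies (2) on taking $J$ large and then $\varepsilon$ small. ∎

### 4.3 Proof of Theorem 1

The first assertion follows from Section 4.1 and the minimax bound. Suppose $T\notin C^\infty[-1,1]$, and put $Y(\theta)=T(\cos\theta)$.

If the Fourier coefficients of $Y$ decayed faster than every power, the Chebyshev series of $T$ would define a function in $C^\infty[-1,1]$. That function would equal $T$, since $T$ is monotone and continuous at $\pm1$. So there is $J$ with $|\hat Y(j)|\ge j^{1-J}$ for infinitely many $j$.

For such $j$, let $\Delta=\pi/j$, and let $\nabla^J$ denote the $J$-th forward difference with step $\Delta$. The $j$-th Fourier coefficient of $\nabla^JY$ is $(-2)^J\hat Y(j)$. Hence
$$\int_0^{2\pi}|\nabla^JY|\,d\theta\ge c\Delta^{J-1}.\tag{23}$$

Put $\xi=\Delta^{2J}$ and $u=u(\theta)=(1-\xi)\cos\theta$. For almost every $t>T(u+\xi)$,
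$$\partial_t\Psi(u,t)\ge\xi|\phi'(0)|/2.$$
When $t<1$, this follows from $\Phi'\ge|\phi'(0)|$. When $t>1$, it follows from $1-u\ge\xi$. A symmetric bound holds for $t<T(u-\xi)$. Since $\cos\theta\in[u-\xi,u+\xi]$, we obtain
$$Q(u(\theta),t)\le\xi^2\ \Longrightarrow\ |t-Y(\theta)|\le\Omega(\theta):=T(u+\xi)-T(u-\xi)+C\xi.\tag{24}$$

The set of $\theta$ for which $u(\theta)$ is within $\xi$ of a given value has measure $O(\sqrt\xi)$. Integrating against $dT$ gives $\int_0^{2\pi}\Omega\le C\sqrt\xi=C\Delta^J$. With (23), this shows that some $\theta_0$ satisfies
$$|\nabla^JY(\theta_0)|-2^J\sum_{i=0}^J\Omega(\theta_0+i\Delta)\ge c\Delta^{J-1}.\tag{25}$$
Smoothness of $T$ near $0$ forces $|\cos\theta_0|\ge c$. Since $T$ is odd, we may assume $\cos\theta_0\ge c$.

Now choose
$$U(x)=u(\theta_0+x),\qquad a_i=i\Delta,\qquad E=\xi^2,$$
$$h=\Delta^{1/(2J+1)},\qquad\Gamma=\Delta^{-4Jk_0},\qquad\delta=\Gamma^{-5},\qquad m=\lceil\Gamma^{214}\rceil.$$
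Given $s$, condition (9) holds for small $\varepsilon$. Properties (a) and (c) hold because $|T|\le1$, and $1-U\ge\xi$ gives type (B).

For (b), note that $d\ge h^2$. Every admissible $g$ then has
$$|\nabla^Jg(0)|\le(\Delta/d)^J\log^2m\le\Delta^{J-1}h\log^2m=o(\Delta^{J-1}).$$
By (24) and (25), $Q(U(a_i),g(a_i))>\xi^2$ for some $i$.

The $C^s$ norm of $U$ is bounded independently of $m$. So Theorem 4 gives, for infinitely many $m$, the lower bound
$$c\,m^{-1/2}\min\{\Gamma,\ h^{-n/3}\}\ge m^{-1/2+c'}.$$
The constant $c'>0$ depends on $J$, $k_0$ and $n$, but not on $s$. ∎

### 4.4 A Class on Which the Exponential-Hinge Loss Wins

On $\mathcal P_s(M)$ with $s>2$, least squares is polynomially better than $\phi_{eh}$. The order is reversed when smoothness is imposed on the target function of $\phi_{eh}$.

**Theorem 5** *In Definition 2, replace $f_\rho$ by $T_{eh}\circ f_\rho$, where $T_{eh}$ is the link of $\phi_{eh}$. On the resulting classes, the exponent of $\phi_{eh}$ is at least $s/(2s+n)$. The exponent of $\phi_{ls}$ is at most $2/(n+4)$, and (2) holds for it with $\beta=2$.*

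**Proof** Let $F$ be the $C^s$ extension of $T_{eh}\circ f_\rho$. Theorem 3 applies with $s_*=s$, $g_0=F_h$ and $\chi$ as in Section 4.1. This proves the first assertion.

For $\phi_{ls}$, let $U=0.8$ on $(-\infty,0)$ and $U=0.9$ on $[0,\infty)$. Take
$$J=1,\quad a_0=-d/\Lambda,\quad a_1=d/\Lambda,\quad E=10^{-3},$$
$$h=m^{-1/(n+4)},\quad\Gamma=\Lambda^{k_1},\quad\delta=h^2\Gamma^{-4}.$$
Since $Q(u,t)=(t-u)^2$, the function $U$ is an obstruction of type (B), and (10) gives (2).

Finally, $0.8>\tanh1$, so by (11),
$$T_{eh}\circ f_\rho=\sum_{i=1}^3\chi_i(x_2)\operatorname{artanh}F_i(x_1)+\chi_4(x_2)$$
on the support of $\rho_X$. This function takes values in $[-1,1]$ and has bounded $C^s$ norm. ∎

## 5. Further Discussion

Our results determine exponents in the worst case over marginals. The marginals in the lower bounds are finitely supported and depend on $m$. Under a density condition, such as the $L^2$ condition of Xiang and Zhou (2009), the upper bounds remain valid, but the saturation points may be larger. We have not determined them, nor the exponents under a Tsybakov noise condition.

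The assumption $n\ge2$ lets us place the combs on separate lines. The upper bounds also hold for $n=1$, but our lower bound does not cover that case. Losses without curvature at the origin, including the hinge loss, are outside Definition 1.

Within these limits, a singularity of the link at any value of the class probability reduces the classification rate for smooth enough regression functions. The failure comes from overshoot, by which a small error in the fitted score becomes a wrong sign nearby. It would be interesting to know whether a kernel other than the Gaussian can prevent this.

## Appendix A. Positivity with a Weight

We prove Lemma 1. Let $k(x)=(2/(\pi\sigma^2))^{n/4}e^{-|x|^2/\sigma^2}$, so that $K_x(x')=(k*k)(x-x')$. Put $u=k*\mu$. Then $\|(\sigma\partial)^\gamma u\|_{L^2}\le C_\gamma$, and the double integral equals
$$\int u(z)\int\omega(x)k(x-z)\,d\mu(x)\,dz.$$

Expand $\omega(x)$ about $z$ to order $L-1$. The remainder is $O(\sigma^{-L/4}|x-z|^L)$, and it contributes $O(\sigma^{3L/4})$ by the Cauchy–Schwarz and Young inequalities. Each $(x/\sigma)^\gamma k(x)$ is a fixed linear combination of the functions $(\sigma\partial)^{\gamma'}k$ with $|\gamma'|\le|\gamma|$. So the integral is at least
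$$\int\omega u^2-C\sum_{j=1}^{L-1}\sigma^{3j/4}\sum_{|\gamma|\le j}\int\omega|u|\,|(\sigma\partial)^\gamma u|-C\sigma^{3L/4}.\tag{26}$$

Partition $\mathbb R^n$ into cubes of side $\sigma^{3/2}$. On each cube $\square$, the weight varies by a factor of at most two. For $|\gamma|\le j<L$, the scaled Sobolev inequality for intermediate derivatives gives
$$\|(\sigma\partial)^\gamma u\|_{L^2(\square)}\le C\sigma^{-j/2}\Big(\|u\|_{L^2(\square)}+\sigma^{L/2}\sum_{|\gamma'|=L}\|(\sigma\partial)^{\gamma'}u\|_{L^2(\square)}\Big).$$
Summing over cubes bounds the middle term of (26) by $C\sigma^{1/4}(\int\omega u^2+\sigma^L)$. For small $\sigma$, the part containing $\int\omega u^2$ is absorbed by the first term. ∎

## Appendix B. Polynomial Behavior of the Scheme

We prove Lemma 5.

### B.1 Choice of the Comb

Put $E_0=\phi(0)$ if $\lambda\le m^{-30}$, and $E_0=\delta\Gamma^5$ otherwise. The second possibility occurs only in case (I). Let $B=\sqrt{E_0/\lambda}$. By (9) and the hypotheses,
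$$B\ge\Gamma^{100},\qquad E_0B^{-0.1}=o(\delta),\qquad\log B\asymp\kappa S.\tag{27}$$

Write $A=\sigma\sqrt\kappa/b$. In case (I), choose $b=\Lambda^{-i}$ so that $\Lambda\le A<\Lambda^2$; then $i\ge2$. In case (II), choose $b=\Lambda^{-2}$; then $A>\Lambda$. In both cases $\log A\asymp S$.

Set $k=\log B/\log A$. Then $k\asymp\kappa$ and $k\ge k_0$. Moreover $C^k=B^{o(1)}$ for every fixed $C$. Choose $N\in[1.3k,1.5k]$ from the prescribed set.

By (14), $d\ge c\sigma/(\Lambda^2\sqrt\kappa)\ge ch\Lambda^{-4}$ in case (I), and $d\ge c/(\Lambda^2\kappa)\ge ch\Lambda^{-6}$ in case (II). So this comb is present in the distribution.

### B.2 A Norm Bound and Proof of (15)

In case (I), all atoms off the comb are at distance at least $(\log m)^{-2}$ from its line. Their total contribution to (5), restricted to the line, has norm at most $e^{-\Lambda\kappa}\le\lambda$. Thus every $g$ in the one-dimensional Gaussian space satisfies
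$$\Big|\sum_{x\in\mathrm{comb}}\nu_xg(x)-2\lambda\langle f,g\rangle\Big|\le\lambda\|g\|.\tag{28}$$

We claim that $\|f\|\le B$ in both cases. If $\lambda\le m^{-30}$, this follows from (6). Otherwise we are in case (I), with $\kappa\le30$, $N=O(1)$ and $b/\sigma\le6/\Lambda$. Define
$$\vartheta^{(L)}(x)=e^{-x^2/(2\sigma^2)}\sum_{l=0}^L\frac{(x^2/(2\sigma^2))^l}{l!}.$$
For a large fixed $L$, the function $q=t_0\vartheta^{(L)}$ satisfies $\|q\|\le Ct_0$, and $|q-t_0|\le1/m$ on $[-b,b]$. At each atom of the comb, convexity, clipping and (13) give
$$\nu_x(f-q)(x)\le\ell_x(q(x))-\ell_x(f(x))\le w_xQ(U(x),t_0)+C\delta\le C\delta\Gamma^4.$$
In the last step we used (c) at the $a_i$, and $Q(U,t_0)\le Ct_0\eta+1/m$ at the $z_j$. Taking $g=f-q$ in (28) yields
$$\|f\|^2\le C\delta\Gamma^4/\lambda+Ct_0^2\le B^2.$$

Let $k'=\lceil1.1k\rceil$, and let $p$ be the Taylor polynomial of $f$ at $0$ of degree $k'-1\le0.85N$. By (8), for $l\le J$ and $|x|\le b$,
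$$d^l|(f-p)^{(l)}(x)|\le B\Big(\frac{eb}{\sigma\sqrt{k'}}\Big)^{k'}\le B(C/A)^{1.1k}=B^{-0.1+o(1)}\le1.$$
This is (15).

### B.3 Proof of (16)

Take $\vartheta=\vartheta^{(L)}$ with $L=\lfloor k/100\rfloor$, and put $\vartheta_x=\vartheta(x)$. This is the probability that a Poisson variable of mean $x^2/(2\sigma^2)$ is at most $L$. On $[-b,b]$ that mean is at most $\kappa/(2A^2)=o(k)$. So $\frac12\le\vartheta\le1$ there, by Markov's inequality.

Let $g$ have degree at most $0.55N\le0.825k$, with $|g|\le1$ on $[-b,b]$. Then
$$g(x)\vartheta(x)=e^{-x^2/(2\sigma^2)}\sum_{l\le0.85k}g_l\,(x/b)^l,\qquad\sum_l|g_l|\le C^k.$$
By (8), $\|g\vartheta\|\le C^kA^{0.85k}\le B^{0.86}$.

In case (I), (28) bounds the sum in (16) by $3\lambda B^{1.86}=3E_0B^{-0.14}$. This is at most $\delta$ by (27).

In case (II), the other parts of the distribution may interact with the comb, and we remove them with a polynomial factor. Let $v'$ range over the levels of the anchor and the other combs, and put
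$$\Pi(t)=\prod_{v'}\frac{t-v'}{v-v'}\ \prod_{i=1}^3\Big(\frac{t-c_i}{v-c_i}\Big)^{\lceil\log^2m\rceil}.$$
Then $\Pi(v)=1$ and $\Pi(v')=0$. When $|t-c_i|\le\Lambda^{-2}$,
$$|\Pi(t)|\le(2\log^2m)^{O(\log m)}(C\Lambda^{-2})^{\log^2m}\le1/m.$$
Define
$$\tilde g(x)=g(x_1)\vartheta(x_1)\Pi(x_2)\exp\Big\{-\frac{(x_2-v)^2+x_3^2+\dots+x_n^2}{2\sigma^2}\Big\}.$$
Every atom has $|x_1|\le\Lambda^{-2}=b$. So $\tilde g=g\vartheta$ on the comb, and $|\tilde g|\le1/m$ at all other atoms.

The polynomial $\Pi$ has degree $O(\log^2m)$. Since $\log B\ge c\Lambda S$, (8) gives
$$\|\tilde g\|\le B^{0.86}e^{CS\log^2m}\le B^{0.9}.$$
Here $\|f_{\mathbf z}\|\le B$ by (6). Testing (5) against $\tilde g$ therefore bounds the sum in (16) by $2E_0B^{-0.1}+C/m\le\delta$. ∎

## References

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

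S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *International Conference on Machine Learning*, 2012.

J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*, 43:413–422, 2002.

M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electronic Journal of Statistics*, 7:1–42, 2013.

H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44, 1964.

T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Annals of Statistics*, 49:3153–3180, 2021.

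G. Lei, L. Shi, and X. Yuan. High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022, 2026.

Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. *International Conference on Learning Representations*, 2023.

S.-B. Lin, J. Zeng, and X. Chang. Learning rates for classification with Gaussian kernels. *Neural Computation*, 29:3353–3380, 2017.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422, 2010.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37:2655–2675, 2009.

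D. H. Xiang. Logistic classification with varying Gaussians. *Computers and Mathematics with Applications*, 61:397–407, 2011.

D. H. Xiang and D. X. Zhou. Classification with Gaussians and convex loss. *Journal of Machine Learning Research*, 10:1447–1468, 2009.

Y. Yang. Minimax nonparametric classification, Part I: rates of convergence. *IEEE Transactions on Information Theory*, 45:2271–2284, 1999.
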